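\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\newcommand{\eps}{\epsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A sharp cube-root bound for preconditioned steepest descent
with residual-based shifts for Hermitian-definite eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Bai, Pask and Sukumar showed that preconditioned steepest descent with
implicit deflation (PSD-id) converges superlinearly when the shift of its
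shift-and-invert preconditioner is the Rayleigh quotient minus a suitable
multiple $c$ of the residual norm. We determine how long the wait for this
convergence can be. We assume exact solves, a simple eigenvalue with gap $g$
to the next one, an initial eigenvalue error $\eps_0<g/2$, and a constant
$c\le1$ that is large enough to keep the shift below the eigenvalue for every
such start. If $L$ is the spread of the undeflated spectrum, then for every
matrix pair the worst-case number of steps before quadratic convergence is
\[
\frac14\,(c^2L)^{1/3}\int_0^{\eps_0}\frac{dt}{[t(g-t)]^{2/3}},
\]
up to an additive logarithmic term. Thus the best such $c$ gives fast
convergence from all starts with $\eps_0/g$ up to order $\sqrt{g/L}$, and no
further. The worst-case orbit that we construct is unstable. If each shift is
used for an even number of steps, however, a delay of the same order occurs
for an explicit range of starts in a three-dimensional invariant subspace.
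The delay is caused by the line search: inverse iteration with the same shift
rule, and PSD-id with a small change of the rule, converge quadratically after
$O(\log\log(4L/g))$ steps.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ and $S$ be Hermitian matrices of order $n$ with $S>0$. Let
$\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of
\begin{equation}\label{eq:ghep}
Hu=\lambda Su,
\end{equation}
with $S$-orthonormal eigenvectors $u_1,\dots,u_n$. The task is to compute
$(\lambda_i,u_i)$ when $U_{i-1}=[u_1\;\cdots\;u_{i-1}]$ is known. Throughout,
$\lambda_i$ is simple and $\lambda_{i+1}<\lambda_n$. The \emph{gap} and the
\emph{spread} are
\[
g=\lambda_{i+1}-\lambda_i\quad\mbox{and}\quad L=\lambda_n-\lambda_i .
\]
The ratio $L/g$ is large for fine discretizations of differential operators.
It can also be very large when $S$ is nearly singular, as it is in electronic
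structure calculations with enriched bases \cite{cbps13}.

\medskip

With such problems in mind, Cai, Bai, Pask and Sukumar \cite{cbps} studied
preconditioned steepest descent with implicit deflation (PSD-id). Let
$u_{i;j}$ be the current $S$-normalized iterate, let $\lambda_{i;j}$ be its
Rayleigh quotient, and let $r_{i;j}=(H-\lambda_{i;j}S)u_{i;j}$. The method
performs an exact line search along the preconditioned residual. By
\cite[Theorem~4.1]{cbps}, the preconditioner $(H-\beta_{i;j}S)^{-1}$ with
\begin{equation}\label{eq:shift}
\beta_{i;j}=\lambda_{i;j}-c\,\|r_{i;j}\|_{S^{-1}}
\end{equation}
gives superlinear convergence once
$\Delta_j=(\lambda_{i;j}-\lambda_i)/(\lambda_{i+1}-\lambda_{i;j})$ is small
enough. Here $c\le1$ is a constant defined through the iterates. The shift
stays below $\lambda_i$, so the preconditioner is positive definite on the
undeflated subspace, and the analysis rests on this property. The hypotheses
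of the theorem do not mention $\lambda_n$. One may therefore hope that a good
choice of $c$ gives fast convergence however large $L/g$ is. We show that no
choice $c\le 1$ that guarantees this definiteness does so, and we find the
exact dependence on $L/g$.

\medskip

The estimates in \cite{cbps} descend from those of Samokish \cite{samokish}
and Ovtchinnikov \cite{ovt}. A second line of work gives sharp bounds for one
step with a prescribed shift $\beta<\lambda_i$ \cite{ks,noz}:
\begin{equation}\label{eq:classical}
\Delta_{j+1}\le\Big(\frac{\xi}{2-\xi}\Big)^2\Delta_j,\qquad
\xi=\frac{(\lambda_i-\beta)(\lambda_n-\lambda_{i+1})}
{(\lambda_{i+1}-\beta)(\lambda_n-\lambda_i)} .
\end{equation}
Neymeyr \cite{neymeyr} extended this bound to general preconditioners. Zhou,
Bai, Cai and Neymeyr \cite{zbcn} carried his analysis over to PSD-id and its
block version, under weaker assumptions than those of \cite{cbps}. These
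bounds take the quality of the preconditioner as given. Under the rule
\eqref{eq:shift}, the iterate determines the preconditioner, and the sharpness
of \eqref{eq:classical} yields no lower bound. As an upper bound,
\eqref{eq:classical} with the largest possible residual leads to a number of
steps of order $(L/g)^{1/2}$ for fixed $c$ and $\Delta_0$. We know of no
earlier lower bound for this iteration, and of no better upper bound.

\medskip

We obtain the following results. Unless stated otherwise, they assume
$\sqrt{\Delta_0}<c\le1$. The first inequality is exactly what is needed for
\eqref{eq:shift} to stay below $\lambda_i$ for all starts with the given
$\Delta_0$.
\begin{enumerate}
\item For every pair $(H,S)$, the worst-case number of steps before quadratic
convergence equals the integral in the abstract, up to an additive logarithmic
term (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For small $\Delta_0$ the
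integral is about $\frac34(c^2\Delta_0L/g)^{1/3}$.

\item Suppose that each shift is used for an even number of steps, or that the
best shift so far is retained. Then a delay of the same order occurs for all
starts in $\subspan\{u_i,u_{i+1},u_n\}$ whose last two coordinates have a
ratio in an explicit range (Theorem~\ref{thm:reuse}).

\item The hypotheses of \cite[Theorem~4.1]{cbps} force $\Delta_j<2g/(9L)$,
unless the iteration terminates or $u_{i;j}$ has no component along $u_n$
(Proposition~\ref{prop:c}). Another constant $c$ enlarges this region to order
$\sqrt{g/L}$, and this order is best possible (Theorem~\ref{thm:radius}).

\item If the line search is replaced by the unit step, or if the shift is
computed from the unit step, then quadratic convergence begins after
$O(\log\log(4L/g))$ steps (Theorem~\ref{thm:remedy}).
\end{enumerate}

The mechanism is a feedback between the shift and the zigzag of steepest
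descent described by Akaike \cite{akaike} and Forsythe \cite{forsythe}. The
line search sustains a small component along $u_n$. This component hardly
affects the Rayleigh quotient, but it dominates the residual and so drives the
shift away from $\lambda_i$. The poor shift in turn sustains the zigzag. For
linear systems it is well known that giving up the exact line search can help;
see, for example, \cite{rs}. Our main tool is the classical connection between
Ritz values and Gauss quadrature \cite{gm}.

\medskip

All results concern exact arithmetic and exact solves. The lower bounds
concern specified initial vectors, and we claim nothing about random ones. The
experiments in \cite{cbps} use the shift $\lambda_{i;j}$ itself with truncated
inner solves. That variant is outside the scope of this paper.

\medskip

Section~\ref{sec:alg} states the method and derives exact identities for one
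step. Section~\ref{sec:analysis} proves the upper and lower bounds.
Section~\ref{sec:shift} treats the choice of the shift.
Section~\ref{sec:examples} gives two examples, and
section~\ref{sec:conclusion} concludes.

\section{Algorithm}\label{sec:alg}

Write $\rho(z)=z^HHz/z^HSz$. By an \emph{initial vector} we mean a vector
$u_{i;0}$ with
\[
U_{i-1}^HSu_{i;0}=0,\qquad \|u_{i;0}\|_S=1,\qquad
\lambda_i<\rho(u_{i;0})<\lambda_i+g/2 .
\]
Algorithm~\ref{alg:psdid} is the method of \cite{cbps} with shift-and-invert
preconditioning. The preconditioner is \emph{effectively positive definite} in
the sense of \cite{cbps} precisely when $\beta_{i;j}<\lambda_i$. The side
condition on line~4 holds automatically unless the shift equals a deflated
eigenvalue. If the iteration terminates, we regard all later iterates as equal
to the last one.

\begin{algorithm}
\caption{PSD-id with shift-and-invert preconditioning}\label{alg:psdid}
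\begin{algorithmic}[1]
\REQUIRE $U_{i-1}$ and an initial vector $u_{i;0}$
\FOR{$j=0,1,\ldots$}
\STATE set $\lambda_{i;j}=\rho(u_{i;j})$ and
 $r_{i;j}=(H-\lambda_{i;j}S)u_{i;j}$; terminate if $r_{i;j}=0$
\STATE choose a shift $\beta_{i;j}<\lambda_i$
\STATE solve $(H-\beta_{i;j}S)p_{i;j}=-r_{i;j}$ with $U_{i-1}^HSp_{i;j}=0$
\STATE let $u_{i;j+1}$ be the $i$th $S$-normalized Ritz vector of $(H,S)$ in
 the range of $[U_{i-1}\;u_{i;j}\;p_{i;j}]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $P(t)=t(g-t)$ and
\begin{gather*}
\eps_j=\lambda_{i;j}-\lambda_i,\qquad \delta_j=\eps_j-\eps_{j+1},\qquad
\sigma_j=\|r_{i;j}\|_{S^{-1}},\\
d_j=\lambda_{i;j}-\beta_{i;j},\qquad P_j=P(\eps_j),\qquad
\Delta_j=\eps_j/(g-\eps_j).
\end{gather*}
When discussing one step, we drop the index $j$ and mark the next iterate by
the sign $+$.

Expand $u_{i;j}=\sum_{k\ge i}x_ku_k$, and let $B=\diag(t_i,\dots,t_n)$ with
$t_k=\lambda_k-\lambda_{i;j}$. Then
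\[
\|x\|=1,\qquad x^HBx=0,\qquad \|Bx\|=\sigma .
\]
We have $t_i=-\eps$, and we abbreviate $b=t_{i+1}=g-\eps$ and
$\ell=t_n=L-\eps$. The coordinate vector of $p_{i;j}$ is
\[
-(B+dI)^{-1}Bx=-x+dy,\qquad\mbox{where}\quad y=(B+dI)^{-1}x .
\]
Hence $x^+$ minimizes the Rayleigh quotient of $B$ on
$\subspan\{x,y\}=\subspan\{y,By\}$. In particular, $\eps_j$ is nonincreasing.

Evaluating $x^Hf(B)x$ for $f(t)=(t+\eps)(t-b)$ and for
$f(t)=(t+\eps)(\ell-t)$ gives
\begin{equation}\label{eq:temple}
P\;\le\;\sigma^2=P+\sum_{k>i+1}(\lambda_k-\lambda_i)(\lambda_k-\lambda_{i+1})|x_k|^2
\;\le\;\eps(L-\eps).
\end{equation}
The left inequality is the Kato--Temple inequality \cite{kato}.

\begin{proposition}\label{prop:adm}
Let $c>0$. If $c^2>\Delta_0$, then all shifts \eqref{eq:shift} used by the
algorithm are less than $\lambda_i$. If $c^2\le\Delta_0$, then
$\beta_{i;0}\ge\lambda_i$ for some initial vector with this value of
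$\Delta_0$.
\end{proposition}
\begin{proof}
In the first case, induction gives $\Delta_j\le\Delta_0$ and
$d_j\ge c\sqrt{P_j}>\sqrt{\Delta_jP_j}=\eps_j$. In the second case, take
$u_{i;0}\in\subspan\{u_i,u_{i+1}\}$. Then $d_0=c\sqrt{P_0}\le\eps_0$.
\end{proof}

\begin{definition}
The constant $c$ is {\rm admissible} if $\sqrt{\Delta_0}<c\le1$.
\end{definition}

The next lemma is a two-point Gauss formula. Because $x=(B+dI)y$, its weights
and its remainder can be written down explicitly.

\begin{lemma}\label{lem:gauss}
Let $0<\eps<g/2$ and $\beta<\lambda_i$. The Ritz values of $B$ in
$\subspan\{y,By\}$ are $-\delta<0$ and a number $\nu\in[b,\ell]$. For every
real polynomial $f(t)=f_4t^4+\dots+f_0$,
\begin{equation}\label{eq:gauss}
y^Hf(B)y=\frac{\nu f(-\delta)}{(\nu+\delta)(d-\delta)^2}
+\frac{\delta f(\nu)}{(\nu+\delta)(\nu+d)^2}+f_4\,(\sigma^2-\delta\nu).
\end{equation}
Moreover,
\begin{equation}\label{eq:next}
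|x_k^+|^2=\frac{(d-\delta)^2}{\nu(\nu+\delta)}
\Big(\frac{\nu-t_k}{t_k+d}\Big)^2|x_k|^2,
\qquad
\sigma_+^2=\frac{(d-\delta)^2}{\nu(\nu+\delta)}\,(\sigma^2-\delta\nu).
\end{equation}
\end{lemma}
\begin{proof}
Neither $x$ nor $y$ is an eigenvector of $B$, so the subspace has dimension
two. Its smaller Ritz value is $-\delta\le0$. The larger one lies in
$[b,\ell]$ by interlacing. Note that $d>\eps\ge\delta$.

Let $x^+$ and $w$ be the unit Ritz vectors, and write $y=a_1x^++a_2w$. Since
$By$ lies in the subspace, $By=-\delta a_1x^++\nu a_2w$. It follows that
\begin{equation}\label{eq:moments}
y^HB^my=|a_1|^2(-\delta)^m+|a_2|^2\nu^m,\qquad m=0,1,2,3,
\end{equation}
and that $x=(d-\delta)a_1x^++(\nu+d)a_2w$. From $\|x\|=1$ and $x^HBx=0$ we get
\[
(d-\delta)^2|a_1|^2=\frac{\nu}{\nu+\delta},\qquad
(\nu+d)^2|a_2|^2=\frac{\delta}{\nu+\delta}.
\]
If $\delta=0$, then $a_2=0$ and $y$ is an eigenvector. Hence $\delta>0$.

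Let $\pi(t)=(t+\delta)(t-\nu)$. Then
$y^H\pi(B)(B+dI)^2y=x^H\pi(B)x=\sigma^2-\delta\nu$. Applying
\eqref{eq:moments} to $f(t)-f_4\pi(t)(t+d)^2$, which has degree at most three,
proves \eqref{eq:gauss}.

Finally, $(\nu I-B)y=(\nu+\delta)a_1x^+$. This gives the first formula in
\eqref{eq:next}. It also gives
$\sigma_+^2=\|\pi(B)y\|^2/((\nu+\delta)^2|a_1|^2)$, and \eqref{eq:gauss} with
$f=\pi^2$ yields the second formula.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

For $0\le t<g/2$ define
\begin{equation}\label{eq:Phi}
N(t)=\frac{(c^2LP(t))^{1/3}}{g},\qquad
\Phi(t)=\frac14(c^2L)^{1/3}\int_0^tP(s)^{-2/3}\,ds,
\end{equation}
and put $N_j=N(\eps_j)$. Then $\Phi'(t)=gN(t)/(4P(t))$ is decreasing, and
\begin{equation}\label{eq:PhiN}
\frac34N(t)\le\Phi(t)\le\frac34\,\frac{g}{g-t}\,N(t)\le\frac32N(t),
\qquad
N_0^3=\frac{c^2\Delta_0}{(1+\Delta_0)^2}\,\frac Lg .
\end{equation}
For the lower bound on $\Phi$, multiply the integrand by $P'(s)/g\le1$. For
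the upper bound, use $P(s)\ge s(g-t)$.

Under the rule \eqref{eq:shift}, let
\[
J=\min\{j\ge0:\ c\,\sigma_j\le g/4\}.
\]
We shall see that convergence is quadratic from step $J$ on, and that the
largest possible value of $J$ is $\Phi(\eps_0)+O(\ln(2+N_0))$.

\subsection{An upper bound on the number of steps}

Part (c) of the following lemma is the key estimate. It says that a step can
fall short of the decrease $1/\Phi'$ only by reducing the residual.

\begin{lemma}\label{lem:step}
Let $0<\eps<g/2$ and $\beta<\lambda_i$. Then
\begin{itemize}
\item[(a)] $\sigma_+\le\sigma d/\nu\le2\sigma d/g$.
\item[(b)] $\eps_+\le(2d/g)^2\eps$.
\item[(c)] If $d=c\sigma$ with $c\le1$, then
\begin{equation}\label{eq:key}
\delta^3\ge\frac{64P_+^2}{c^2L}\cdot\frac{\sigma_+}{\sigma}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) This follows from \eqref{eq:next} and $\nu\ge b>g/2$.

(b) The polynomial $f(t)=(t+\eps)(t-b)$ is nonnegative on the spectrum of $B$.
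Also $f(-\delta)=-P_+$, and $0\le f(\nu)\le\nu^2$ because $b>\eps$. With
$Y=(\nu+d)^2/(\nu d)\ge4$, formula \eqref{eq:gauss} gives
\begin{equation}\label{eq:low}
\delta\ge\frac{(\nu+d)^2P_+}{\nu(d-\delta)^2}=\frac{YP_+}{d\,(1-\delta/d)^2}.
\end{equation}
In particular, $\eps\ge\delta\ge\nu P_+/d^2\ge(g/2)^2\eps_+/d^2$.

(c) The polynomial $(t+\eps)(t-b)(t+\delta)(\ell-t)$ is also nonnegative on
the spectrum, and its leading coefficient is $-1$. By \eqref{eq:gauss},
\begin{equation}\label{eq:quartic}
\sigma^2-\delta\nu\le\frac{\delta(\nu+\eps)(\nu-b)(\ell-\nu)}{(\nu+d)^2}
\le\frac{\delta\nu^2(L-\nu)}{(\nu+d)^2}.
\end{equation}
Put $M=L-\nu+(\nu+d)^2/\nu=L+2d+d^2/\nu$. Rearranging and using (a), we obtain
\begin{equation}\label{eq:high}
\delta\ge\frac{\sigma^2}{M}\Big(1+\frac d\nu\Big)^2
=\frac{Y\sigma^2d}{M\nu}\ge\frac{Y\sigma\sigma_+}{M}.
\end{equation}
Multiply \eqref{eq:high} by the square of \eqref{eq:low}. Since $Y\ge4$ and
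$d=c\sigma$,
\[
\delta^3\ge\frac{64P_+^2}{c^2M(1-\delta/d)^4}\cdot\frac{\sigma_+}{\sigma}.
\]
It remains to show that $(1-\delta/d)^4\le m$, where $m=L/M$.

From $d^2\le\sigma^2\le\eps(L-\eps)$ we get $2d\le L$ and
$d^2/\nu\le\eps L/b\le L$. So $\frac13\le m\le1$. The first inequality in
\eqref{eq:high} and $\sigma\ge d$ give
\[
\frac\delta d\ge\frac{d+2d^2/\nu}{M}\ge\frac{M-L}{2M},
\]
so that $0<1-\delta/d\le(1+m)/2$. Finally, $((1+m)/2)^4\le m$ holds at
$m=\frac13$ and at $m=1$. By convexity it holds in between.
\end{proof}

\begin{theorem}\label{thm:upper}
Apply Algorithm~\ref{alg:psdid} to any initial vector, with the shifts
\eqref{eq:shift} and an admissible $c$. Then
\begin{itemize}
\item[(a)] $J\le\Phi(\eps_0)+\frac52\ln\max\{N_0,1\}+4$.
\item[(b)] For all $m\ge0$, we have $2c\,\sigma_{J+m}/g\le2^{-2^m}$ and
$\eps_{J+m}\le4^{1-2^m}\eps_J$.
\end{itemize}
\end{theorem}
\begin{proof}
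(a) Let $0\le j<J$, and put $W_l=P_l^2\sigma_l$, which is positive for
$l\le j$. For $l<j$, the monotonicity of $\Phi'$ and \eqref{eq:key} give
\[
\Phi(\eps_l)-\Phi(\eps_{l+1})\ge\frac{(c^2L)^{1/3}\delta_l}{4P_l^{2/3}}
\ge\Big(\frac{W_{l+1}}{W_l}\Big)^{1/3}\ge1+\frac13\ln\frac{W_{l+1}}{W_l}.
\]
Summing over $l$, we get $j\le\Phi(\eps_0)+\frac13\ln(W_0/W_j)$.

By \eqref{eq:temple}, $c^2\sigma_l^2\le2c^2LP_l/g=2g^2N_0^3P_l/P_0$. Since
$c\sigma_j>g/4$, both $P_0/P_j$ and $\sigma_0^2/\sigma_j^2$ are less than
$32N_0^3$. Therefore
\[
j\le\Phi(\eps_0)+\tfrac56\ln(32N_0^3)\le\Phi(\eps_0)+\tfrac52\ln N_0+3 .
\]
This holds for every $j<J$, which proves (a).

(b) By Lemma~\ref{lem:step}(a), $2c\sigma_{j+1}/g\le(2c\sigma_j/g)^2$. This
gives the first bound. The second then follows from Lemma~\ref{lem:step}(b).
\end{proof}

\subsection{A matching lower bound}

The subspace $\mathcal V=\subspan\{u_i,u_{i+1},u_n\}$ is invariant under the
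iteration. We measure the distance of the shift from the Rayleigh quotient by
\[
D_j=\frac{c\,\sigma_j}{gN_j}.
\]
All constants implied by $O(\cdot)$ in this subsection are absolute.

\begin{lemma}\label{lem:map}
There are absolute constants $N_*$ and $C_1>0$ with the following property.
Suppose that the current iterate lies in $\mathcal V$, that $0<\eps<g/2$, and
that $d=c\sigma$ with $c\le1$. If $N=N(\eps)\ge N_*$ and $\frac12\le D\le2$,
then $N_+/N=1+O(1/N)$ and
\begin{gather}
\Phi(\eps)-\Phi(\eps_+)=\tfrac14(D+D^{-2})^2+O(1/N),\label{eq:drop}\\
|\ln D_++2\ln D|\le C_1/N.\label{eq:Dmap}
\end{gather}
\end{lemma}
\begin{proof}
We take $N_*$ large. Then $d=DgN>\eps$, so Lemma~\ref{lem:gauss} applies. From
$c^2LP=g^3N^3$ and $c^2P\le g^2/4$ we get
\begin{equation}\label{eq:scales}
L\ge4gN^3,\qquad \frac gd=O(1/N),\qquad\frac dL=O(1/N^2),\qquad
\frac{\sigma^2}{L}=\frac{D^3P}{d}=\frac{D^2P}{gN}.
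\end{equation}
The cubic $f(t)=(t+\eps)(t-b)(\ell-t)$ satisfies $f(B)y=0$. Applying
\eqref{eq:gauss} to $(t+\delta)f(t)$ and to $f(t)$ gives the exact relations
\begin{equation}\label{eq:exact}
\sigma^2-\delta\nu=\frac{\delta(\nu+\eps)(\nu-b)(\ell-\nu)}{(\nu+d)^2}
=\frac{\nu P_+(\ell+\delta)}{(d-\delta)^2}.
\end{equation}

We first estimate $\nu$. By \eqref{eq:exact},
$\sigma^2/\nu=\delta+P_+(\ell+\delta)/(d-\delta)^2$. Divide this by
$PL/d^2=\sigma^2/(D^3d)$, which is at least $d/8$. Since $\delta\le g$ and
$P_+\le P$, we find
\begin{equation}\label{eq:nu}
\frac{D^3d}{\nu}=\frac{P_+}{P}+O(1/N).
\end{equation}
In particular, $\nu\ge d/9$.

Next we show that $\delta=O(\sigma^2/L)$. If $\nu\ge L/2$, this follows from
$\delta\nu\le\sigma^2$. Otherwise $\ell-\nu\ge L/4$. Also, since
$\nu\ge d/9$, the quotient $(\nu+\eps)(\nu-b)/(\nu+d)^2$ exceeds a positive
absolute constant. The claim then follows from the first equality in
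\eqref{eq:exact}.

Now $0\le P-P_+\le g\delta=O(P/N)$ by \eqref{eq:scales}. Hence $P_+/P$ and
$N_+/N$ are $1+O(1/N)$, and \eqref{eq:nu} gives $\nu=D^3d\,(1+O(1/N))$.
Consequently $\delta\nu/\sigma^2=O(\nu/L)=O(1/N^2)$, and the first equality in
\eqref{eq:exact} becomes
\[
\delta=\frac{\sigma^2}{L}\Big(1+\frac d\nu\Big)^2\big(1+O(1/N)\big)
=\frac{P}{gN}\,(D+D^{-2})^2\big(1+O(1/N)\big).
\]
On $[\eps_+,\eps]$ we have $\Phi'=(gN/(4P))(1+O(1/N))$, which proves
\eqref{eq:drop}. Finally, \eqref{eq:next} gives
$\sigma_+=\sigma D^{-3}(1+O(1/N))$. Thus $D_+=D^{-2}(1+O(1/N))$, which proves
\eqref{eq:Dmap}.
\end{proof}

The limiting map $D\mapsto D^{-2}$ has the repelling fixed point $D=1$, at
which $\Phi$ drops by one per step. A standard nested-interval argument
produces an orbit that stays near this point.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let
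$0<\eps_0<g/2$, let $c$ be admissible, and put $R=C\ln(2+N_0)$. Then there is
an initial vector in $\mathcal V$ with error $\eps_0$ for which
Algorithm~\ref{alg:psdid} with the shifts \eqref{eq:shift} satisfies
\begin{itemize}
\item[(a)] $J\ge\Phi(\eps_0)-R$.
\item[(b)] $|\Phi(\eps_0)-\Phi(\eps_j)-j|\le R$ for
$0\le j\le\Phi(\eps_0)-R$.
\item[(c)] $\eps_j\ge\eps_0/2$ for $0\le j\le N_0/8-R$.
\end{itemize}
\end{theorem}
\begin{proof}
Increase $N_*$ so that $N_*\ge8$ and $2C_1/N_*\le\ln2$, and so that
Lemma~\ref{lem:map} gives
\begin{equation}\label{eq:crude}
N_+>\tfrac23N,\qquad \Phi(\eps)-\Phi(\eps_+)\ge\tfrac12 .
\end{equation}
This is possible because $(D+D^{-2})^2>3$ for all $D>0$. If $N_0<N_*$, then
$\Phi(\eps_0)\le\frac32N_*$, and there is nothing to prove when $C$ is large.
So let $N_0\ge N_*$.

Consider the unit vectors in $\mathcal V$ with nonnegative coordinates and
error $\eps_0$. By \eqref{eq:temple}, they form an arc that is continuously
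parametrized by $\sigma_0^2\in[P_0,\eps_0(L-\eps_0)]$. Every value
$D_0\in[\frac12,2]$ occurs on this arc. Indeed, by \eqref{eq:scales}, such a
value corresponds to $g^2N_0^2/4\le\sigma_0^2\le4L\eps_0/N_0$.

Put $z_j=N_j\ln D_j/(2C_1)$. If $N_j\ge N_*$ and $|z_j|\le1$, then
Lemma~\ref{lem:map} applies at step $j$. By \eqref{eq:Dmap} and
\eqref{eq:crude},
\begin{equation}\label{eq:cover}
z_j=1\ \Longrightarrow\ z_{j+1}\le-\frac{3N_{j+1}}{2N_j}<-1,\qquad
z_j=-1\ \Longrightarrow\ z_{j+1}>1 .
\end{equation}
We construct closed subarcs $I_0\supset I_1\supset\cdots$ such that
$z_j(I_j)=[-1,1]$ and such that, on $I_j$, we have $|z_l|\le1$ and
$N_l\ge N_*$ for all $l<j$. The arc $I_0$ exists by the preceding paragraph.
Suppose that $I_j$ has been constructed and that $N_j\ge N_*$ on all of $I_j$.
The two Ritz values in each step are distinct, so $z_{j+1}$ is continuous on
$I_j$. By \eqref{eq:cover}, it takes values on both sides of $[-1,1]$. Hence
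it maps some closed subarc $I_{j+1}$ onto $[-1,1]$.

By \eqref{eq:crude}, the construction cannot continue beyond
$j=2\Phi(\eps_0)\le3N_0$. So there are $m\le3N_0$ and an initial vector in
$I_m$ with $N_m<N_*$. Fix this vector. For $l<m$ we have $D_l=1+O(1/N_l)$.
Therefore \eqref{eq:drop}, \eqref{eq:PhiN} and \eqref{eq:crude} give
\[
\Phi(\eps_l)-\Phi(\eps_{l+1})=1+O(1/N_l),\qquad
N_l\ge\tfrac23\Phi(\eps_l)\ge\tfrac13(m-l).
\]
Summing, we obtain
\[
\Phi(\eps_0)-\Phi(\eps_j)=j+O(\ln(2+N_0)),\qquad 0\le j\le m .
\]
Since $\Phi(\eps_m)\le\frac32N_*$, it follows that $m\ge\Phi(\eps_0)-R$ for a
suitable $C$. This proves (b). For $l<m$ we have $c\sigma_l\ge gN_*/2>g/4$.
So $J\ge m$, which proves (a).

Finally,
$\Phi(\eps_0)-\Phi(\eps_0/2)\ge\frac12\eps_0\Phi'(\eps_0)\ge N_0/8$, and so
(c) follows from (b).
\end{proof}

Parts (b) and (c) show that the delay is not an artifact of the definition of
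$J$. The eigenvalue error itself decreases slowly.

\subsection{Reused shifts}

The orbit in Theorem~\ref{thm:lower} is unstable, since by \eqref{eq:Dmap} a
deviation of $\ln D$ from zero roughly doubles at each step. Two natural
variants of \eqref{eq:shift} lose this instability. In the first, a shift is
kept for an even number of steps, as one might do to reuse a factorization. In
the second, the best lower bound found so far serves as the shift. For iterates
in $\mathcal V$, put
\[
s=\sqrt{L/g}\;|x_n/x_{i+1}| .
\]

\begin{theorem}\label{thm:reuse}
Let $0<c\le1$. Let $u_{i;0}\in\mathcal V$ be an initial vector with three
nonzero coordinates, and put $a=s_0\sqrt{N_0}$. Suppose that one of the
following holds.
\begin{itemize}
\item[(a)] The shifts are less than $\lambda_i$ and are otherwise arbitrary,
subject to
\[
\beta_{i;2m}=\beta_{i;2m+1}\le\max_{l\le m}\,(\lambda_{i;2l}-c\,\sigma_{2l}),
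\qquad m\ge0 .
\]
\item[(b)] The constant $c$ is admissible, $a\le\frac14$, and
$\beta_{i;j}=\max_{l\le j}(\lambda_{i;l}-c\,\sigma_l)$.
\end{itemize}
Then Algorithm~\ref{alg:psdid} satisfies
\[
\eps_j\ge\frac{\eps_0}{2}\qquad\mbox{for all}\quad
j\le\frac{N_0}{2\,(2a+3a^{-2})^2}.
\]
\end{theorem}
\begin{proof}
We begin with three facts about one step in $\mathcal V$ from a vector with
three nonzero coordinates. Put $h(t)=(g-t)/(L-t)$. Then
\begin{gather}
ss_+=\frac{\lambda_n-\beta}{\lambda_{i+1}-\beta}\,h(\eps_+),\label{eq:recip}\\
\delta\le\eps\,(s+s_+)^2,\label{eq:deltas}\\
\sigma^2=\eps\,(g-\eps+Q),\qquad Q=(L-g)\,\frac{s^2}{1+s^2}.\label{eq:sigmas}
\end{gather}
Relation \eqref{eq:recip} is a form of the classical two-cycle of steepest
descent \cite{akaike,forsythe}. To prove it, let $\pi(t)=(t+\delta)(t-\nu)$
and $\Pi(t)=(t+\eps)(t-b)(t-\ell)$. By \eqref{eq:gauss},
$y^H\pi(B)y=y^HB\pi(B)y=0$. Hence
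$|y_k|^2\pi(t_k)=\gamma/\Pi'(t_k)$ for $k\in\{i,i+1,n\}$ and some constant
$\gamma$. Since $\pi$ has only two zeros, $\gamma\ne0$. By \eqref{eq:next},
$x^+$ again has three nonzero coordinates, and $|x_kx_k^+|$ is proportional to
$(t_k+d)/|(t_k+\delta)\Pi'(t_k)|$. Dividing the cases $k=n$ and $k=i+1$ gives
\eqref{eq:recip}.

For \eqref{eq:deltas}, put $z=x-(x_{i+1}/x_{i+1}^+)x^+$. The Ritz residual
$(B+\delta I)x^+$ is orthogonal to $x$ and to $x^+$. Also $z_{i+1}=0$ and
$t_i+\delta\le0$. Therefore
\[
\delta=z^H(B+\delta I)z\le L|z_n|^2\le g|x_{i+1}|^2(s+s_+)^2\le\eps(s+s_+)^2 .
\]
Finally, \eqref{eq:sigmas} follows from \eqref{eq:temple} and
$L|x_n|^2=\eps s^2/(1+s^2)$.

Put $q=(2a+3a^{-2})^2/N_0$. We may assume $q\le\frac12$, since otherwise the
assertion concerns only $j=0$. Then $N_0\ge32$, $s_0^2\le\frac18$, and
$L\ge4gN_0^3$.

\smallskip
(a) Steps $2m$ and $2m+1$ have the same shift. So \eqref{eq:recip} gives
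$s_{2m+2}/s_{2m}=h(\eps_{2m+2})/h(\eps_{2m+1})$. The function $h$ is
decreasing and $h(0)/h(\eps_0)\le2$. Hence
\begin{equation}\label{eq:even}
s_0\le s_{2m}\le2s_0,\qquad m\ge0 .
\end{equation}
Suppose that $\eps_j\ge\eps_0/2$. For $2l\le j$, \eqref{eq:sigmas} and
\eqref{eq:even} give $\sigma_{2l}^2\ge L\eps_0s_0^2/4$. Since
$c^2L\eps_0\ge g^2N_0^3$, it follows that $c\sigma_{2l}\ge agN_0/2$. Thus
$\lambda_{i+1}-\beta_{i;j}\ge agN_0/2$. By \eqref{eq:recip} and $h\le g/L$,
\[
s_js_{j+1}\le\frac gL+\frac{2}{aN_0}\le\frac{3}{aN_0},
\]
where we used $aN_0\le N_0^{3/2}\le L/g$. One of $s_j$ and $s_{j+1}$ has an
even index, and so lies in $[s_0,2s_0]$. The other is therefore at most
$3a^{-2}/\sqrt{N_0}$. Now \eqref{eq:deltas} gives
\begin{equation}\label{eq:slow}
\delta_j\le q\,\eps_j .
\end{equation}
By induction, $\eps_j\ge(1-jq)\eps_0\ge\eps_0/2$ for $j\le1/(2q)$.

\smallskip
(b) We show by induction on $m$ that $\sigma_{2m+1}\ge\sigma_{2m}$ as long as
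$\eps_{2m}\ge\eps_0/2$. Then the odd iterates do not change the maximum that
defines the shift, and the proof of (a) applies.

By the induction hypothesis, \eqref{eq:even} holds for the index $2m$, and
\eqref{eq:slow} holds for $j=2m$. We drop this index. By \eqref{eq:sigmas} and
$c^2L\eps_0\le2g^2N_0^3$, we have $c^2\sigma^2\le g^2/4+8a^2g^2N_0^2$. Hence
\[
\lambda_{i+1}-\beta\le g+c\sigma\le\tfrac32g+3agN_0 .
\]
Since $\lambda_n-\beta>L-\eps_+$, relation \eqref{eq:recip} gives
$ss_+\ge1/(3+6aN_0)$.

The assumption $q\le\frac12$ implies $N_0\ge18a^{-4}$. As $a\le\frac14$, it
follows that $s_0^2\le a^6/18<10^{-4}$ and $Ls_0^2\ge4ga^2N_0^2>4g$.
Therefore $Q\ge2g$ and
\[
\frac{s_+}{s}\ge\frac{1}{4s_0^2(3+6aN_0)}=\frac{1}{12s_0^2+24a^3}\ge2 .
\]
Since $s^2\le\frac18$, this implies $Q_+\ge3Q$. Also $\eps_+\ge\eps/2$ by
\eqref{eq:slow}. Thus
$\sigma_+^2\ge\frac32\eps Q\ge\eps(g+Q)\ge\sigma^2$, which completes the
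induction.
\end{proof}

For example, every start with $\frac18\le a\le\frac14$ needs order $N_0$ steps
to halve its error under either rule. No fine tuning is required.

\begin{remark}
The upper bound on the shifts in (a) cannot be avoided by a better formula in
the Rayleigh quotient $\rho$ and the residual norm $\sigma$. Suppose that a
formula $\beta(\rho,\sigma)$ gives $\beta<\lambda_i$ for all pairs and all
vectors with $\Delta\le\Delta_0$. Take $\lambda_i=\rho-\sigma\sqrt{\Delta_0}$,
$\lambda_{i+1}=\rho+\sigma/\sqrt{\Delta_0}$, and a vector in
$\subspan\{u_i,u_{i+1}\}$ with Rayleigh quotient $\rho$. Its residual norm is
$\sigma$, so $\beta(\rho,\sigma)<\rho-\sigma\sqrt{\Delta_0}$. Hence part (a),
with $c=\sqrt{\Delta_0}$, covers every such formula when each shift is kept
for an even number of steps.
\end{remark}

\section{The choice of the shift}\label{sec:shift}

We now return to \cite[Theorem~4.1]{cbps}. That theorem uses
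\eqref{eq:shift} with
\begin{equation}\label{eq:cinf}
c=\inf_k\frac{\sqrt{P_k}}{\sigma_k},
\end{equation}
and one of its hypotheses is $c>3\sqrt{\Delta_j}$. By \eqref{eq:temple}, this
$c$ is at most one, so it is admissible if we count from step $j$. Although
\eqref{eq:cinf} does not involve $\lambda_n$, its value is controlled by
$\lambda_n$.

\begin{proposition}\label{prop:c}
Use the shifts \eqref{eq:shift} with an admissible $c$. Suppose that
$u_n^HSu_{i;0}\ne0$, that the iteration does not terminate, and that
$c\,\sigma_j\le\sqrt{P_j}$ for all $j$. Then $c^2\le2g/L$. In particular,
$c>3\sqrt{\Delta_j}$ implies $\Delta_j<2g/(9L)$.
\end{proposition}
\begin{proof}
If $\nu=\ell$ in some step, then \eqref{eq:quartic} and \eqref{eq:next} give
$\sigma_+=0$. So this never happens, and by \eqref{eq:next} the coordinate
$x_n$ never vanishes. The quantity $\psi=|x_n|^2/\sigma^2$ therefore satisfies
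$0<\psi\le\ell^{-2}\le4/L^2$. By \eqref{eq:next},
\[
\frac{\psi_+}{\psi}=\frac FG,\qquad
F=\Big(1-\frac{\nu+d}{\ell+d}\Big)^2,\qquad
G=1-\frac{\delta\nu}{\sigma^2}\in(0,1].
\]
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:step}(b), we have $d\to0$,
$\eps\to0$ and $\delta/\eps\to1$ as $j\to\infty$. Since $\nu\ge g/2$ and
$c^2\sigma^2\le g\eps$,
\[
F\ge1-\nu\Big(\frac2L+o(1)\Big),\qquad
G\le1-\nu\Big(\frac{c^2}{g}-o(1)\Big).
\]
If $c^2/g>2/L$, then $F-G$ eventually exceeds a positive constant. Then $\psi$
grows geometrically, which contradicts its boundedness.
\end{proof}

The next theorem shows how far another constant can enlarge this region.

\begin{theorem}\label{thm:radius}
Consider Algorithm~\ref{alg:psdid} with the shifts \eqref{eq:shift}.
\begin{itemize}
\item[(a)] If $\Delta_0<\frac14\sqrt{g/L}$, then $c=\frac12(g/L)^{1/4}$ is
admissible and gives $J=0$ for every initial vector.
\item[(b)] There is an absolute constant $C'$ with the following property. If
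$C'\sqrt{g/L}\le\Delta_0<1$, then for every admissible $c$ there is an initial
vector with this $\Delta_0$ such that
\[
\eps_j\ge\frac{\eps_0}{2}\qquad\mbox{for all}\quad
j\le\frac1{20}\Big(\frac{\Delta_0^2L}{g}\Big)^{1/3}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) We have $\Delta_0<c^2\le1$ and $\eps_0\le g\Delta_0<gc^2$. By
\eqref{eq:temple}, $c^2\sigma_0^2\le c^2\eps_0L<c^4gL=g^2/16$.

(b) By \eqref{eq:PhiN} and $c^2>\Delta_0$, we have
$N_0^3\ge\Delta_0^2L/(4g)$. If $C'$ is large, then $N_0$ is large, and so
\[
\frac{N_0}{8}-R\ge\frac{N_0}{10}\ge\frac1{20}\Big(\frac{\Delta_0^2L}{g}\Big)^{1/3}.
\]
Now apply Theorem~\ref{thm:lower}(c).
\end{proof}

The obstruction disappears if the residual in \eqref{eq:shift} is taken at
another vector. Let
\[
v_j=\frac{u_{i;j}+p_{i;j}}{\|u_{i;j}+p_{i;j}\|_S}
\]
be the result of the unit step. This is one step of inverse iteration with the
shift $\beta_{i;j}$. Define
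\begin{equation}\label{eq:newshift}
\beta_{i;0}=\lambda_{i;0}-c\,\sigma_0,\qquad
\beta_{i;j+1}=\rho(v_j)-c\,\|Hv_j-\rho(v_j)Sv_j\|_{S^{-1}} .
\end{equation}
Like \eqref{eq:shift}, this rule needs one shifted solve and one residual norm
per step.

\begin{theorem}\label{thm:remedy}
Take any initial vector and an admissible $c$, and use the shifts
\eqref{eq:newshift}. Let $u_{i;j+1}$ be either the vector on line~5 of
Algorithm~\ref{alg:psdid} or the vector $v_j$. Then all shifts are less than
$\lambda_i$. Moreover, with
$j_0=\lceil\log_2\log_2(4\sqrt{L/g}\,)\rceil$,
\[
\Delta_{j_0+m+1}\le4^{-2^m}\qquad\mbox{for all}\quad m\ge0 .
\]
\end{theorem}
\begin{proof}
The first shift is less than $\lambda_i$ by Proposition~\ref{prop:adm}.
Consider a step with $e=\lambda_i-\beta>0$, and put $E=e/g$ and
$\mu_k=\lambda_k-\lambda_i$. Up to scaling, $v$ has the coordinates
$\hat x_k=x_ke/(e+\mu_k)$. Thus $\hat x_i=x_i$, and
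$|\hat x_k|\le|x_k|E/(1+E)$ for $k>i$. The ratio $\Delta$ of a coordinate
vector $x$, normalized or not, is
\[
\Delta(x)=\frac{\sum_{k>i}\mu_k|x_k|^2}{g|x_i|^2-\sum_{k>i}(\mu_k-g)|x_k|^2}.
\]
Passing from $x$ to $\hat x$ does not decrease the denominator. Hence, for
either choice of the next iterate,
\begin{equation}\label{eq:invit}
\Delta_+\le\Delta(\hat x)\le\Big(\frac{E}{1+E}\Big)^2\Delta .
\end{equation}
In particular $0<\Delta(\hat x)<c^2$. So $\beta_+<\lambda_i$, as in the proof
of Proposition~\ref{prop:adm}.

We have $\rho(v)\ge\lambda_i$, and the Rayleigh quotient minimizes the
residual norm. Using also $|x_i|^2\ge1-\eps/g$, we obtain
\[
e_+^2\le\frac{\sum_{k>i}\mu_k^2|\hat x_k|^2}{|x_i|^2}
\le\frac{e^2\eps}{1-\eps/g}\,\max_{\mu\ge g}\frac{\mu}{(\mu+e)^2}
\le e^2g\Delta\,\min\Big\{\frac1{4e},\frac1g\Big\}.
\]
Since $\Delta<1$, this gives
\[
4E_+\le\sqrt{4E}\qquad\mbox{and}\qquad E_+\le E\sqrt\Delta .
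\]
By \eqref{eq:temple}, $E_0\le\sigma_0/g\le\sqrt{L/g}$. The first inequality
therefore yields $E_{j_0}\le\frac12$.

Put $Z=E\sqrt\Delta$. Then $E_+\le Z$, and $\sqrt{\Delta_+}\le Z$ by
\eqref{eq:invit}. Hence $Z_+\le Z^2$. Since $Z_{j_0}\le\frac12$, we conclude
that $\Delta_{j_0+m+1}\le Z_{j_0+m}^2\le4^{-2^m}$.
\end{proof}

\begin{remark}
If $u_{i;j+1}=v_j$ for all $j$, then \eqref{eq:newshift} coincides with
\eqref{eq:shift}. So Theorems~\ref{thm:lower} and~\ref{thm:remedy} compare two
methods with the same initial vector and the same shift rule. For fixed $c$
and $\Delta_0$, the optimal step length can take order $(L/g)^{1/3}$ steps to
halve the error. The unit step length reaches quadratic convergence in
$O(\log\log(4L/g))$ steps.
\end{remark}

\begin{remark}
Theorem~\ref{thm:radius}(b) relies on the requirement that the shift stay
below $\lambda_i$. It does not apply to Rayleigh quotient shifts. For
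mesh-independent estimates for methods with such shifts, see
\cite[\S1.7]{knyazev}.
\end{remark}

\section{Examples}\label{sec:examples}

The numbers in this section are values of the bounds proved above, and are not
the output of experiments. In both examples $i=1$ and, unless stated
otherwise, $c=1$.

\begin{example}
For small $\eta>0$, let
\[
H=\diag(1,2,\eta),\qquad S=\diag(1,1,\eta^4).
\]
These matrices have a common near-nullspace, as do the pairs that motivate
\cite{cbps}. Here $g=1$, $L=\eta^{-3}-1$, and $u_3=(0,0,\eta^{-2})^\top$.

Fix any real vector $w=(w_1,w_2,w_3)^\top$ with nonzero entries and
$|w_2|<|w_1|$, and start from $w/\|w\|_S$. Its coordinates are proportional to
$(w_1,w_2,\eta^2w_3)$. As $\eta\to0$,
\[
\eps_0\to\bar\eps=\frac{w_2^2}{w_1^2+w_2^2},\qquad
\eta N_0\to P(\bar\eps)^{1/3},\qquad
a\to P(\bar\eps)^{1/6}\,\Big|\frac{w_3}{w_2}\Big| .
\]
Suppose that the shift \eqref{eq:shift} is recomputed at every second step. By
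Theorem~\ref{thm:reuse}(a), \emph{every} such $w$ needs at least a constant
multiple of $1/\eta$ steps to halve the error. The constant depends only on
$w$.

Now take $\eta=10^{-3}$, so that $S$ has condition number $10^{12}$, and let
$\eps_0=10^{-2}$. If the shift is recomputed at every step, the leading term
$\Phi(\eps_0)$ of the worst-case count lies between $161$ and $163$, by
\eqref{eq:PhiN}. With the shifts \eqref{eq:newshift} we have $j_0=5$, and
Theorem~\ref{thm:remedy} guarantees $\Delta_{11}<10^{-19}$. For this pair, the
region in Proposition~\ref{prop:c} is $\Delta<2g/(9L)\approx2.2\times10^{-10}$.
The region in Theorem~\ref{thm:radius}(a), with its own value of $c$, is
$\Delta<\frac14\sqrt{g/L}\approx7.9\times10^{-6}$.
\end{example}

\begin{example}
Discretize $-\psi''=\lambda\psi$ on $(0,\pi)$, with $\psi(0)=\psi(\pi)=0$, by
linear finite elements of width $h=\pi/(n+1)$. The eigenvalues are
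\[
\lambda_k=\frac{6}{h^2}\,\frac{1-\cos kh}{2+\cos kh},
\]
so $g\to3$ and $L\sim12/h^2$ as $h\to0$. Fix $\theta=\eps_0/g\in(0,\frac12)$.
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the worst-case value of $J$
is asymptotic to
\[
(4h)^{-2/3}\int_0^\theta[t(1-t)]^{-2/3}\,dt .
\]
In contrast, by \eqref{eq:invit}, the fixed shift $\beta=0$ multiplies
$\Delta_j$ by at most $(\lambda_1/\lambda_2)^2\approx1/16$ in each step. So
the rule \eqref{eq:shift} gains superlinear convergence but loses worst-case
mesh independence, even though every linear system is solved exactly.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For PSD-id with exact solves, the shifts \eqref{eq:shift} and an admissible
constant, we have determined the worst-case number of steps before quadratic
convergence, up to an additive logarithmic term. For fixed $c$ and $\Delta_0$,
it grows like the cube root of $L/g$. Consequently, the region covered by the
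superlinear convergence theorem of \cite{cbps} can be enlarged from order
$g/L$ to order $\sqrt{g/L}$ by another admissible constant, but no further
without a delay. Computing the shift from the unit step keeps the
preconditioner effectively positive definite and reduces the wait to
$O(\log\log(4L/g))$ steps. We do not know how long the wait is from a random
start when the shift \eqref{eq:shift} is recomputed at every step.

\end{document}
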